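# Exact Threshold Rates of Random Linear Codes at Small Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Resch and Yuan showed that the threshold rate for $(\rho,L)$-list-decoding of random linear codes is at least $\frac{L}{L-1}$ times that of uniformly random codes in two cases: $L=3$ over $\mathbb F_q$ (for $\rho<1/3$), and $L=4$ over $\mathbb F_2$. They asked for matching upper bounds and conjectured that linear codes stay ahead for larger lists. We study how far their formula extends.

First, we prove that the ratio of the two thresholds is *exactly* $\frac{L}{L-1}$, for every field and every list size, provided that $\rho\le (CK)^{-K}$. Here $K=\min\{q,L\}$ and $C$ is an absolute constant.

Second, we show that so small a radius is necessary. For large $L\le q+1$, the ratio is strictly smaller at every radius between $(60/L)^L$ and $1/4$.

Third, we prove that both bounds of Resch and Yuan are tight at every radius below the zero-rate radius.

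Finally, we show that $\frac L{L-1}$ is an upper bound on the ratio, even for list-recovery, except possibly at low rates when the characteristic divides $L$. Some exception is needed: for one ternary list-recovery problem, random linear codes exceed this bound.

## 1 Introduction

A code is a subset $\mathcal C\subseteq\mathbb F_q^n$, and its rate is $\frac1n\log_q|\mathcal C|$. It is *$(\rho,L)$-list-decodable* if every Hamming ball of radius $\rho n$ holds fewer than $L$ codewords. The cases $L=3$ and $L=4$ are called list-of-2 and list-of-3 decoding. More generally, $\mathcal C$ is *$(\rho,\ell,L)$-list-recoverable* if, for all $\ell$-element sets $S_1,\dots,S_n\subseteq\mathbb F_q$, fewer than $L$ codewords $c$ have $c_i\notin S_i$ in at most $\rho n$ positions. List-decoding is the case $\ell=1$. Throughout, $q$ is a prime power, $L\ge3$, and $q,\ell,L,\rho$ are fixed as $n\to\infty$.

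**Random ensembles and expurgation.** A random linear code (RLC) is a uniformly random subspace of a given rate. A random code (RC) is a uniformly random subset of that rate. Each ensemble has a *threshold rate*: below it the code has the desired property with high probability, and above it the property fails with high probability. We write $R_{\rm RLC}$ and $R_{\rm RC}$ for these rates.

A third rate is the natural benchmark. For $x\in\mathbb F_q^L$, put
$$f(x)=\min_{|S|=\ell}|\{i:x_i\notin S\}|,\qquad Z(t)=\frac1q\sum_{x\in\mathbb F_q^L}t^{f(x)}.$$
Let $\rho^*$ be the average of $f/L$ over $\mathbb F_q^L$. This is the zero-rate radius [Bli86, RYZ22]. For $0<\rho<\rho^*$, define
$$R_{\rm ex}=1-\frac1{L-1}\min_{0<t\le1}\big\{\log_qZ(t)-L\rho\log_qt\big\}.\tag{1}$$
Then $R_{\rm ex}=\frac{L}{L-1}R_{\rm RC}$ (see Section 2.3). This is the classical expurgation bound, obtained by deleting one word from each bad list of a random code [Bli86, RYZ22].

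In this language, Resch and Yuan [RY22, Theorems 4.1 and 4.3] proved that $R_{\rm RLC}\ge R_{\rm ex}$ for binary list-of-3 decoding, and for $q$-ary list-of-2 decoding with $\rho<1/3$. We ask whether these bounds can be raised, and for which longer lists the formula remains true.

### 1.1 Our Results

**Exact thresholds for all list sizes.** Our first two theorems concern list-decoding.

**Theorem 1.1 (Exact threshold at small radius).** *Let $\rho>0$. Then $R_{\rm RLC}=R_{\rm ex}$ if either*

- *(a) $\rho\le(21L)^{-(L+3)}$, or*
- *(b) $L>q$ and $\rho\le q^{-200L/(L-q)}$.*

In these ranges random linear codes strictly outperform random codes, as conjectured in [RY22]. Part (a) does not depend on the field. Part (b) covers all $L\ge2q$ at once when $\rho\le q^{-400}$. The constants have not been optimized, but the next theorem shows that the unusual form of both conditions is forced.

**Theorem 1.2 (Failure of the formula).** *There is an absolute constant $L_0$ such that the following holds. If $L\ge L_0$ and $\rho\le1/4$, then $R_{\rm RLC}<R_{\rm ex}$ whenever*

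- *(a) $L\le q+1$ and $\rho\ge(60/L)^L$, or*
- *(b) $q+1<L\le5q/4$ and $\rho\ge q^{-L/(2(L-q))}$.*

Together the theorems locate the radius at which the formula first fails.

**Corollary 1.3.** *Let $\rho_{\rm list}(L)$ be the infimum of the radii at which $R_{\rm RLC}\ne R_{\rm ex}$ for list size $L$ and some field. Let $\rho_{\rm field}(q)$ be the infimum of the radii at which this happens for $\mathbb F_q$ and some list size. Then, as $L\to\infty$ and $q\to\infty$ respectively,*
$$\ln\frac1{\rho_{\rm list}(L)}=L\ln L+O(L),\qquad \ln\frac1{\rho_{\rm field}(q)}=q\ln q+O(q).$$

*Proof.* The first estimate follows from the two parts (a). For the second, let $\rho\le(21(q+200))^{-(q+203)}$. Theorem 1.1(a) covers $L\le q+200$. Theorem 1.1(b) covers all larger $L$, since then $200L/(L-q)<q+200$. In the other direction, apply Theorem 1.2(a) with $L=q$. ∎

**Small lists.** In the two cases treated in [RY22], the radius need not be small. This answers the first open problem of that paper.

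**Theorem 1.4 (List-of-2 and binary list-of-3 decoding).** *We have $R_{\rm RLC}=R_{\rm ex}$ if*

- *(a) $L=3$, $q$ is arbitrary, and $0<\rho<\rho^*=\frac{(q-1)(2q-1)}{3q^2}$, or*
- *(b) $L=4$, $q=2$, and $0<\rho<\rho^*=5/16$.*

**A limit on the advantage of linearity.** The upper bound holds in much greater generality.

**Theorem 1.5 (Upper bound for list-recovery).** *Let $1\le\ell<\min\{q,L\}$ and $0<\rho<\rho^*$. Then $R_{\rm RLC}\le R_{\rm ex}$ for $(\rho,\ell,L)$-list-recovery if any one of the following holds:*

- *$q=2$;*
- *the characteristic of $\mathbb F_q$ does not divide $L$;*
- *$R_{\rm ex}\ge\log_q\frac q{q-1}$.*

These hypotheses cannot simply be dropped.

**Proposition 1.6.** *For $(\rho,2,3)$-list-recovery over $\mathbb F_3$, we have $R_{\rm RLC}>R_{\rm ex}$ for all $\rho<\rho^*=2/27$ sufficiently close to $\rho^*$.*

### 1.2 Techniques

We use the threshold framework of Mosheiff et al. [MRR+20]. There a bad list is described by $L$ correlated random variables. It appears in a random linear code when every space of linear combinations of these variables has enough entropy per dimension.

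**Upper bounds.** For a symmetric list, submodularity shows that some extremal space is invariant under permutations. This leaves only three candidates to check. The closure argument is standard, and a similar one is used for large alphabets in [LMS25].

**Lower bounds.** The difficulty is to exclude affinely dependent lists. We cut a list into layers along a chain of affine flats and induct on the layers. This idea is borrowed from Chen and Zhang [CZ25], who use it to count dimensions.

Here we must count entropy, and the total error over all layers can only be about $\rho\ln L$, whatever the field. We achieve this with explicit weights on each layer. We then show that a dependency forces several words to be wrong together with probability about $\rho/L$, which wastes about $\frac\rho L\ln\frac1\rho$ entropy. Comparing the two quantities gives the radius $L^{-L}$.

**The obstruction.** A list made of $L-1$ collinear words and one further word shows that both quantities really occur. This construction adapts one of Yuan and Zhu [YZ26a].

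### 1.3 Related Work

**Exact thresholds.** Guruswami et al. [GMR+22] computed $R_{\rm RC}$ in general, and $R_{\rm RLC}$ for $q=2$ and $L=3$. The binary case of Theorem 1.4(a) is theirs.

**Large lists.** At rate $1-h_q(\rho)-\varepsilon$, where $h_q$ is the $q$-ary entropy function, the list size of an RLC is $h_q(\rho)/\varepsilon+O_{q,\rho}(1)$. The lower bound is due to [GLM+22], and [RY22] generalized it to list-recovery. The upper bound is due to Li and Wootters [LW21] for $q=2$, and to Yuan and Zhu [YZ26a] and Silas [Sil26] in general.

Silas further narrows the list size to two values, and usually to one, when $\varepsilon$ is small enough in terms of $q$ and $\rho$. For arbitrary parameters, a gap to capacity of $O(q/L)$ suffices [KM26], and so does $O(q/(L\ln q))$ [YZ26a]. These results allow every radius. Theorem 1.1 restricts the radius, and in return gives an identity for each individual $L$.

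**Obstructions from lines.** Epelbaum, Leonov and Mosheiff [ELM26] use unions of lines to show that RLCs can be much worse than RCs when $q$ grows with $L$ and $\rho\to1$. So the conjecture of [RY22] needs some restriction. The construction of [YZ26a] combines a line with independent words, but concerns average-radius decoding and leaves those words outside the ball. Theorem 1.2 keeps every word inside the ball and works down to nearly the smallest possible radius.

**Beating expurgation.** Concatenated codes are known to beat expurgation for perfect hashing and related list-recovery problems [KM88, YZ26b]. Proposition 1.6 shows that a plain random linear code can also do so.

### 1.4 Open Problems

- Does $R_{\rm RLC}\le R_{\rm ex}$ always hold for list-decoding? We leave open the case of low rate with $q\ge3$, $L\ge4$, and the characteristic dividing $L$.
- We show that Theorem 1.1(b) has the right form only for $L\le5q/4$. When $L\ge Cq\ln q$, does the formula hold up to an absolute constant radius?
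- Theorem 1.2 does not show that $R_{\rm RLC}<R_{\rm RC}$. For a given $L$, what is the smallest radius at which that can happen?

### 1.5 Organization

Section 2 sets up the framework. Section 3 proves Theorem 1.5 and Proposition 1.6. Sections 4, 5 and 6 prove Theorems 1.4, 1.1 and 1.2, respectively. Two calculations are deferred to the appendix.

## 2 Preliminaries

### 2.1 Information-Theoretic Concepts

Entropies are in nats. A variable distributed as $\mathrm{Ber}_q(s)$ is $0$ with probability $1-s$ and is otherwise uniform on $\mathbb F_q^\times$. Its entropy is denoted $h(s)$, so $h=h_q\ln q$. We put
$$\gamma=\ln\frac1{1-\rho},\qquad\mu=\ln\frac{1-\rho}\rho,\qquad\lambda=\mu+\ln(q-1),\qquad\delta=\frac{L\rho}{L-1}.$$
Note that $e^\gamma=1+e^{-\mu}=1+(q-1)e^{-\lambda}$ and $h(\rho)=\gamma+\rho\lambda$.

Our main tool is *Gibbs' inequality*. If the values of $Y$ are given nonnegative weights $Q$ of total at most $M$, then
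$$H(Y)\le\mathbb E[-\ln Q(Y)]+\ln M.$$
For example, weight $1$ on zero and $e^{-\lambda}$ elsewhere gives
$$H(Y)\le\gamma+\lambda\Pr[Y\ne0]\qquad\text{for }Y\in\mathbb F_q.\tag2$$

We also use Fano's inequality. Suppose that, given $Y'$, the variable $Y$ has at most $N$ possible values and can be guessed with error probability $p$. Then $H(Y\mid Y')$ is at most $p\ln N$ plus the binary entropy of $p$.

### 2.2 Thresholds

A *bad type* $\tau$ is the distribution of a random vector $(x_1,\dots,x_L)\in\mathbb F_q^L$ with two properties. No two coordinates are almost surely equal, and some jointly distributed $\ell$-set $S$ has $\Pr[x_i\notin S]\le\rho$ for all $i$. When $\ell=1$ we write $S=\{z\}$ and call $z$ the *centre*.

Let $X$ be the $\mathbb F_q$-span of the random variables $x_i$, where almost surely equal variables are identified. For a subspace $V\le X$, let $H(V)$ be the joint entropy of its elements. Define
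$$\theta(\tau)=\min_{0\ne V\le X}\frac{H(V)}{\dim V}.$$

**Theorem 2.1** ([MRR+20, GMR+22]; see [RY22, Section 2.3]). *With suprema taken over bad types,*
$$(1-R_{\rm RLC})\ln q=\sup_\tau\theta(\tau),\qquad(1-R_{\rm RC})\ln q=\sup_\tau\frac{H(\tau)}L.$$

The cited statements minimize over linear images of $\tau$. The coordinates of such an image span a subspace $V$ with the same entropy and dimension, so the two forms agree.

We view the list $A=\{x_1,\dots,x_L\}$ as a set of $L$ distinct points of $X$. For nonempty $B\subseteq A$, let $V_B$ be the span of the differences of points of $B$. Write $\dim B=\dim V_B$ for its affine dimension.

### 2.3 The Type of Maximum Entropy

Let $0<\rho<\rho^*$ and put $\theta^*=(1-R_{\rm ex})\ln q$. Consider the distribution on $\mathbb F_q^L$ proportional to $t^{f(x)}$. Its mean $\mathbb Ef$ tends to $0$ as $t\to0$ and equals $L\rho^*$ at $t=1$. Fix $t\in(0,1)$ with $\mathbb Ef=L\rho$, and call the resulting distribution $\tau^*$.

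The type $\tau^*$ has full support. It is invariant under permutations of the coordinates and under permutations of the alphabet. It is also bad: if $S$ is uniform among the sets attaining $f(x)$, then by symmetry each coordinate misses $S$ with probability $\rho$.

By Gibbs' inequality, any random $x$ with $\mathbb Ef(x)\le L\rho$ satisfies $H(x)\le\ln(qZ(t'))-L\rho\ln t'$ for all $t'\in(0,1]$. Equality holds for $\tau^*$ and $t'=t$. Hence $t$ attains the minimum in (1), and the maximum entropy is
$$H(\tau^*)=\ln q+(L-1)\theta^*.$$
By Theorem 2.1, this gives $R_{\rm ex}=\frac L{L-1}R_{\rm RC}$.

**Lemma 2.2.** *If $x\in\mathbb F_q^L$ is random and $\mathbb Ef(x)\le L\rho$, then the differences $x_i-x_j$ have joint entropy at most $(L-1)\theta^*$. Equality holds for $\tau^*$.*

*Proof.* Add an independent uniform multiple of $(1,\dots,1)$ to $x$. This preserves $f$, and it preserves the distribution $\tau^*$. The entropy of the new vector is $\ln q$ plus the entropy of the differences. ∎

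We record two facts for $\ell=1$:
$$\theta^*\le\frac L{L-1}h(\rho),\qquad\rho^*\ge\frac12\Big(1-\frac1q\Big).\tag3$$
The first holds because the differences under $\tau^*$ are functions of the $L$ variables $x_i-z$. For the second, take $x$ uniform with a symmetrically chosen optimal centre, and note that $\Pr[x_1\ne x_2]\le2\rho^*$.

## 3 Upper Bound on the Threshold Rate

Let $x\sim\tau^*$ and put $\sigma=x_1+\dots+x_L$.

**Lemma 3.1.** *If $\theta(\tau^*)<\theta^*$, then $H(\sigma)<\theta^*$ and $H(\sigma)<H(x_1-x_2)$.*

*Proof.* The function $V\mapsto H(V)-\theta(\tau^*)\dim V$ is nonnegative. It is submodular, because
$$H(V+V')+H(V\cap V')\le H(V)+H(V').$$
Its zeros are therefore closed under sums, so there is a largest one, $W\ne0$. Since $\tau^*$ has full support, $x_1,\dots,x_L$ is a basis of $X$. By symmetry, $W$ is invariant under permuting this basis.

Suppose $W$ contains some $\sum c_ix_i$ with $c_i\ne c_j$. Subtracting its image under the transposition $(ij)$ shows that $x_i-x_j\in W$. Hence $W\supseteq V_A$, and $W$ is $V_A$ or $X$. But $H(V_A)=(L-1)\theta^*$ and $H(X)=(L-1)\theta^*+\ln q\ge L\theta^*$. Either case contradicts $\theta(\tau^*)<\theta^*$.

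So $W=\langle\sigma\rangle$, and $H(\sigma)=\theta(\tau^*)$. As $L\ge3$, we have $x_1-x_2\notin W$, so its entropy is strictly larger. ∎

*Proof of Theorem 1.5.* It suffices to show $\theta(\tau^*)\ge\theta^*$. Suppose not, so that the conclusions of Lemma 3.1 hold. We show that all three hypotheses fail.

If the characteristic does not divide $L$, translation invariance makes $\sigma$ uniform. This contradicts $H(\sigma)<\theta^*\le\ln q$.

Next, for $a,b\in\mathbb F_q$ and $y\in\mathbb F_q^{L-2}$ we have $2f(a,b,y)\ge f(a,a,y)+f(b,b,y)$. To see this, use the optimal set for $(a,b,y)$ in both terms on the right. By the AM–GM inequality,
$$t^{f(a,b,y)}\le\tfrac12\big(t^{f(a,a,y)}+t^{f(b,b,y)}\big).$$
Fix $c\in\mathbb F_q$ and sum over all $(a,b,y)$ whose coordinates add up to $c$. For each $y$, both $a$ and $b$ run once through $\mathbb F_q$. Therefore
$$\Pr[\sigma=c]\le\Pr[x_1=x_2]\qquad\text{for every }c.\tag4$$

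By invariance under scaling, both $\sigma$ and $x_1-x_2$ have distributions of the form $\mathrm{Ber}_q(\cdot)$. If $\Pr[\sigma=0]\ge1/q$, then (4) gives $H(\sigma)\ge H(x_1-x_2)$, a contradiction. If $q=2$, the same argument applies to the likelier value of $\sigma$.

Hence $q\ge3$ and $\Pr[\sigma=0]<1/q$. Every value of $\sigma$ now has probability at most $1/(q-1)$. So $\theta^*>H(\sigma)\ge\ln(q-1)$, which means $R_{\rm ex}<\log_q\frac q{q-1}$. ∎

The sum $\sigma$ is also what drives the exceptional example.

*Proof of Proposition 1.6.* Here $f(x)$ is the indicator that the three entries of $x$ are distinct. Put $s=2/9-3\rho$ and let $s\to0$. Writing $D$ for relative entropy,
$$R_{\rm ex}\ln3=\tfrac12D\big(\tfrac29-s\,\big\|\,\tfrac29\big)=\big(\tfrac{81}{56}+o(1)\big)s^2.$$
Since $81/56<1.447$, it suffices to show that $\ln3-\theta(\tau)\ge1.45s^2$ for every bad type, once $s$ is small.

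If $\dim A=1$, the three entries are distinct whenever $x_1\ne x_2$. Then $\theta(\tau)\le h(2/9)<\ln3$, which is enough.

Suppose $\dim A=2$. Write the probabilities that $x$ has one, two and three distinct entries as $\frac19+b$, $\frac23+c$ and $\frac29-s'$. Then $s'=b+c\ge s$. Over $\mathbb F_3$, the sum $\sigma$ is nonzero exactly when there are two distinct entries.

By data processing, $2\ln3-H(V_A)$ is at least the relative entropy of these probabilities from $(\frac19,\frac23,\frac29)$. By Pinsker's inequality we may therefore assume $b,c=O(s)$. Taylor expansion gives
$$\ln3-\tfrac12H(V_A)\ge\tfrac14\big(9(s'-c)^2+\tfrac32c^2+\tfrac92s'^2\big)-O(s^3),$$
and in the same way
$$\ln3-H(\sigma)\ge\tfrac94c^2-O(s^3).$$
If $c\ge0.803s'$, the second main term exceeds $1.4508s^2$. The first main term decreases in $c$ for $c\le6s'/7$, so it exceeds $1.454s^2$ when $c\le0.803s'$. ∎

## 4 List-Decoding with Small Lists

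From now on $\ell=1$. Two kinds of list can be handled at every radius.

**Lemma 4.1.** *If a bad type has $\dim A=L-1$ or $\dim A=1$, then $\theta(\tau)\le\theta^*$.*

*Proof.* The first case is Lemma 2.2. In the second, write $V_A=\langle v\rangle$. When $v\ne0$ the $L$ entries are distinct, so at least $L-1$ of them differ from $z$. Hence $\Pr[v\ne0]\le\delta$.

Let $v_1,\dots,v_{L-1}$ be independent copies of $v$. The vector $(0,v_1,\dots,v_{L-1})$ has $\mathbb Ef\le(L-1)\delta=L\rho$. By Lemma 2.2, $H(v)\le\theta^*$. ∎

We also need the following calculation, proved in Appendix A.

**Claim 4.2.** *If $L=3$, the characteristic is $3$, and $x\sim\tau^*$, then $H(\sigma)\ge H(x_1-x_2)$.*

*Proof of Theorem 1.4.* The bound $R_{\rm RLC}\le R_{\rm ex}$ follows from Theorem 1.5, except when $L=3$ and the characteristic is $3$. There it follows from Lemma 3.1 and Claim 4.2.

For the reverse bound, we show $\theta(\tau)\le\theta^*$ for all bad types. Lemma 4.1 covers every list with $L=3$. For $L=4$ and $q=2$, the only remaining list is an affine plane.

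The entries of a plane are either all equal or split two against two. So they are unequal with probability at most $2\rho$. Give weight $1$ to the zero pattern of differences and $t^{4/3}$ to the other three. Gibbs' inequality gives
$$2\theta(\tau)\le\ln(1+3t^{4/3})-\tfrac83\rho\ln t.$$
On the other hand, $Z(t)=1+4t+3t^2$, so
$$2\theta^*=\tfrac23\ln(1+4t+3t^2)-\tfrac83\rho\ln t.$$
By AM–GM, $3t^{4/3}\le2t+t^2$ and $3t^{8/3}\le t^2+2t^3$. Therefore
$$(1+3t^{4/3})^3\le1+6t+12t^2+18t^3+27t^4\le(1+4t+3t^2)^2.$$
The last step amounts to $18t^4\le2t+10t^2+6t^3$, which holds for $t\le1$. ∎

## 5 List-Decoding with Small Radius

We now prove Theorem 1.1. By Theorem 1.4 we may assume $L\ge4$. Under either hypothesis, $\rho<1/100<\rho^*$. Put
$$\theta_0=\gamma+\delta\lambda.$$

**Claim 5.1.** *Under either hypothesis of Theorem 1.1, $\theta_0\le\theta^*$.*

**Lemma 5.2.** *Under either hypothesis of Theorem 1.1, every bad type with $2\le\dim A\le L-2$ has $\theta(\tau)<\theta_0$.*

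The claim is proved in Appendix B. The lemma occupies the rest of this section.

*Proof of Theorem 1.1.* Lemma 4.1, Claim 5.1 and Lemma 5.2 give $\theta(\tau)\le\theta^*$ for all bad types. Hence $R_{\rm RLC}\ge R_{\rm ex}$. For $q\ge3$, (3) gives $\theta^*\le\frac43h(1/100)\le\ln(q-1)$. So Theorem 1.5 applies for every $q$ and gives the reverse inequality. ∎

### 5.1 Flats and Layers

Suppose for a contradiction that $\tau$ is bad, $2\le\dim A\le L-2$, and $\theta(\tau)\ge\theta_0$.

For $a\in A$, put $e_a=a-z$, and call $a$ *wrong* when $e_a\ne0$. Let $\mathrm{Aff}(B)\le\mathbb F_q^B$ consist of the restrictions to $B$ of affine functions on $X$. In every outcome, the vector $e_B=(e_a)_{a\in B}$ lies in $\mathrm{Aff}(B)$. Its class modulo constant functions carries the same information as $V_B$. Thus
$$H(e_B)\ge H(V_B)\ge\theta_0\dim B.\tag5$$

Let $w(B)$ be the probability that all points of $B$ are wrong. Define
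$$\bar w(j)=\rho\,\frac{L-j}{L-1},\qquad s(B)=\bar w(|B|)-w(B).$$

**Claim 5.3.** *If $\dim B\le1$, then $s(B)\ge0$.*

*Proof.* This is clear for a single point. Otherwise let $j=|B|$ and $V_B=\langle v\rangle$. By (2) and (5), $\Pr[v\ne0]\ge\delta$. The number of wrong points of $B$ is at least
$$(j-1)\mathbf 1[v\ne0]+\mathbf 1[\text{all of }B\text{ is wrong}].$$
Taking expectations gives $w(B)\le j\rho-(j-1)\delta=\bar w(j)$. ∎

A *flat* of $B$ is the intersection of $B$ with an affine subspace. Flats of $A$ of dimension $1$ and $2$ are called *lines* and *planes*. A *flag* of $B$ is a chain of flats
$$\emptyset=F_{-1}\subset F_0\subset\dots\subset F_d=B,\qquad\dim F_j=j\ \text{ for }j\ge0.$$
Its *layers* are $P_j=F_j\setminus F_{j-1}$. Any chain of flats extends to a flag. We will repeatedly use the following fact from linear algebra.

> **(E)** Each function in $\mathrm{Aff}(F_{j-1})$ has exactly $q$ extensions in $\mathrm{Aff}(F_j)$. Each point of $P_j$ is a zero of exactly one of them.

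### 5.2 Proof of Lemma 5.2 under Hypothesis (a)

Put $\kappa=\ln(21L)$. The hypothesis gives
$$\mu>(L+2)\kappa+\ln L,\qquad2\gamma+\rho\ln(eL)\le\rho\kappa.\tag6$$

**Weights on a layer.** For a layer $P$ and a vector $u\in\mathbb F_q^P$ with $|u|$ nonzero entries, define
$$c_P(u)=\gamma+\frac{|u|}L+\begin{cases}\lambda&\text{if }|u|=|P|,\\[2pt]\dfrac{|u|}{|P|}\ln L&\text{otherwise.}\end{cases}$$
We claim that the weights $e^{-c_P}$ of the $q$ extensions in (E), restricted to $P$, sum to at most $1$.

Suppose $r$ of the extensions have a zero in $P$, and let $\phi_1,\dots,\phi_r$ be the fractions of $P$ on which they vanish. By (E), $\sum\phi_i=1$, and every extension has $|u|\ge r-1$. Convexity gives $L^{\phi}\le1+\phi(L-1)$ on $[0,1]$, so $\sum_iL^{\phi_i-1}\le1+\frac{r-1}L$. At most $q-1$ extensions have no zero in $P$. The total weight is therefore at most
$$e^{-\gamma-(r-1)/L}\Big(1+\frac{r-1}L+e^{-\mu}\Big)\le1,$$
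as claimed.

For a flag of $B$ and $u\in\mathrm{Aff}(B)$, put $c(u)=\sum_jc_{P_j}(u|_{P_j})$. Summing one layer at a time gives $\sum_ue^{-c(u)}\le1$.

Each point is wrong with probability at most $\rho$. Hence
$$\begin{aligned}\mathbb E\,c_P(e_P)&\le\gamma+\frac{\rho|P|}L+\lambda w(P)+(\rho-w(P))\ln L\\&\le\gamma+\lambda\bar w(|P|)+\frac{|P|}L\rho\ln(eL)-(\lambda-\ln L)s(P),\end{aligned}$$
where we used $\rho-\bar w(j)\le\rho j/L$. With $d=\dim B$, we also have $\sum_j\bar w(|P_j|)=d\delta+\bar w(|B|)$. Summing over the $d+1$ layers and using (6) gives
$$\mathbb E\,c(e_B)+\gamma\le d\theta_0+\lambda\bar w(|B|)+\rho\kappa-(\lambda-\ln L)\sum_js(P_j).\tag7$$

We apply this estimate twice.

**Claim 5.4.** *Every nonempty proper subset $B$ of $A$ has $s(B)\ge0$.*

*Proof.* We induct on $|B|$. By Claim 5.3 we may assume $d=\dim B\ge2$. Take any flag of $B$. By induction, its layers have $s(P_j)\ge0$.

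Give each of the $q^d$ classes $g$ of $\mathrm{Aff}(B)$ modulo constants the weight
$$Q(g)=e^{-\mu}q^{-d}+\sum_{u\in g}e^{-c(u)}.$$
The total weight is at most $e^\gamma$. The class $g$ of $e_B$ always satisfies $-\ln Q(g)\le c(e_B)$.

When all of $B$ is wrong, we have $c(e_B)\ge(d+1)\lambda$, while $-\ln Q(g)\le\mu+d\ln q$. The difference is then at least
$$\lambda-\mu+d(\mu-\ln2)\ge\lambda+\mu-\ln4.$$
So (5) and Gibbs' inequality give
$$d\theta_0\le\mathbb E\,c(e_B)+\gamma-(\lambda+\mu-\ln4)w(B).$$
Combining this with (7),
$$(\lambda+\mu-\ln4)\,w(B)\le\lambda\bar w(|B|)+\rho\kappa.$$
Finally, $\bar w(|B|)\ge\rho/(L-1)$, so (6) gives $\rho\kappa\le(\mu-\ln4)\bar w(|B|)$. Hence $w(B)\le\bar w(|B|)$. ∎

**Claim 5.5.** *Every flag of $A$ satisfies $w(F_1)+\sum_js(P_j)<\dfrac\rho{L+2}$.*

*Proof.* The first two layers put weights $e^{-c_{P_0}-c_{P_1}}$ on $\mathrm{Aff}(F_1)$. At most $(q-1)^2$ functions in $\mathrm{Aff}(F_1)$ have no zero. Add $e^{-\mu}(q-1)^{-2}$ to the weight of each, and keep the factors for the later layers unchanged.

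The total weight on $\mathrm{Aff}(A)$ is now at most $e^\gamma$. When all of $F_1$ is wrong, the negative logarithm of the weight of $e_A$ has dropped by at least $2\lambda-\mu-2\ln(q-1)=\mu$. By (5), Gibbs' inequality, (7) and $\bar w(L)=0$,
$$\mu\,w(F_1)+(\lambda-\ln L)\sum_js(P_j)\le\rho\kappa.$$
All terms are nonnegative by Claim 5.4, and both coefficients exceed $(L+2)\kappa$ by (6). ∎

It remains to contradict Claim 5.5.

**Case 1: some line $F$ has $k\ge3$ points.** Since $\dim A\ge2$, we have $k\le L-1$. The probability that exactly $k-1$ points of $F$ are wrong is at most $k\rho/(k-1)$. So some $a\in F$ is the only correct point of $F$ with probability at most $\rho/(k-1)$. That is, $w(F\setminus\{a\})\le w(F)+\rho/(k-1)$.

Take a flag with $F_0=\{a\}$ and $F_1=F$. Then
$$w(F_1)+s(P_1)\ge\bar w(k-1)-\frac\rho{k-1}=\frac\rho{L-1}\cdot\frac{(L-k)(k-2)}{k-1}.$$
The last factor is at least $1$ if $k\le L-2$, and equals $\frac{L-3}{L-2}$ if $k=L-1$. For $L\ge4$ we have $\frac{L-3}{(L-1)(L-2)}\ge\frac1{L+2}$. This contradicts Claim 5.5.

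**Case 2: every line has two points.** Any flag of $A$ has between $3$ and $L-1$ layers. So it has a layer $P$ with $2\le|P|\le L-2$, and Claim 5.5 gives $s(P)<\rho/(L+2)$.

Two points of $P$ form a line $F$. Applying Claim 5.5 to a flag through $F$ gives $w(P)\le w(F)<\rho/(L+2)$. But
$$w(P)+s(P)=\bar w(|P|)\ge\frac{2\rho}{L-1},$$
a contradiction. ∎

### 5.3 Proof of Lemma 5.2 under Hypothesis (b)

If $L\le6$, then $\rho\le2^{-200}$ and hypothesis (a) holds. So assume $L\ge7$. Put
$$U=\rho\lambda,\qquad\eta=\frac{\ln q}\lambda\le\frac{L-q}{199L},\qquad\Phi(B)=H(e_B)-\theta_0\dim B.$$
Then $\theta_0\ge\gamma+U$, and $\Phi\ge0$ by (5). We will show that a dependency makes $\Phi$ too small to pay for the rest of the list.

If a random vector $Y$ takes at most $q^j$ values, then weight $1$ on zero and $e^{-\mu}q^{-j}$ elsewhere gives
$$H(Y)\le\gamma+(1+j\eta)\lambda\Pr[Y\ne0].\tag8$$
Together with (5), this shows that
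$$\Pr[e_B\ne0]\ge2(1-3\eta)\rho\qquad\text{whenever }\dim B=2.\tag9$$

**Claim 5.6.** *Let $F\subset F'$ be consecutive nonempty flats in a flag of $A$, and let $P=F'\setminus F$. Then*
$$\Phi(F)-\Phi(F')\ge\begin{cases}(1-2\eta)\dfrac{|P|}{L-1}\,U&\text{if }\dim P\le1,\\[6pt](\tfrac12-6\eta)\,U&\text{otherwise.}\end{cases}$$

*Proof.* Let $B\subseteq P$ be nonempty. Let $\pi$ be the probability that some but not all points of $B$ are wrong.

Condition on $e_F$. If one extension vanishes on all of $B$, then by (E) the others vanish nowhere on $B$, and we use the weights $1$ and $e^{-\lambda}$. Otherwise $e_B$ is certainly nonzero, and the conditional entropy is at most $\ln q\le\lambda$. Thus $H(e_{F'}\mid e_F)\le\gamma+\lambda w(B)+\pi\ln q$, and so
$$\Phi(F)-\Phi(F')\ge\lambda\big(\delta-w(B)-\eta\pi\big).$$

If $\dim P\le1$, take $B=P$. Whenever $e_P\ne0$, at least half of $P$ is wrong. Hence $\pi\le2(\rho-w(P))\le2(\delta-w(P))$. Claim 5.3 gives $\delta-w(P)\ge\rho|P|/(L-1)$, and the first bound follows.

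Otherwise take $B$ to be three non-collinear points. Counting wrong points gives $\Pr[e_B\ne0]+2w(B)\le3\rho$. By (9), $w(B)\le(\frac12+3\eta)\rho$. Since $\pi\le3\rho$, the second bound follows. ∎

Call a nonempty flat $F$ *simple* if, in some flag through $F$, all later layers have dimension at most $1$. Since $\Phi(A)\ge0$, Claim 5.6 shows that $F$ is simple whenever $\Phi(F)<(\frac12-6\eta)U$. It also shows that every simple flat satisfies
$$\Phi(F)\ge(1-2\eta)\frac{L-|F|}{L-1}\,U.\tag{10}$$

**Step 1: lines.** Let $F$ be a line with $k\ge3$ points. Then $\Pr[e_F\ne0]\le k\rho/(k-1)$. By (8) with $j=2$,
$$\Phi(F)\le\Big(\frac1{k-1}-\frac1{L-1}+3\eta\Big)U=\Big(\frac{L-k}{(k-1)(L-1)}+3\eta\Big)U.$$
If $F$ were simple, (10) would give $(\frac12-2\eta)\frac{L-k}{L-1}\le3\eta$. This is false, because $k\le q$ implies $\frac{L-k}{L-1}\ge199\eta$. So no line with at least three points is simple.

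If $k\ge4$, then $\Phi(F)\le(\frac13+3\eta)U<(\frac12-6\eta)U$, and $F$ would be simple. Hence every line has at most three points.

**Step 2: circuits.** A *circuit* is a minimal affinely dependent subset of $A$. Suppose $C$ is a circuit with $|C|\ge4$. Then $\dim C=|C|-2$, and $\sum_{a\in C}c_ae_a=0$ for some nonzero coefficients $c_a$.

Let $j=\min\{|C|,5\}$ and choose $C'\subseteq C$ of size $j$. Condition on $e_{C\setminus C'}$, which determines $\xi=\sum_{a\in C'}c_ae_a$.

- If $\xi\ne0$, then $e_{C'}\ne0$, and we bound its entropy by $j\ln q$.
- If $\xi=0$, we use (8), noting that $e_{C'}\ne0$ now forces at least two wrong points.

Averaging gives
$$H(e_{C'}\mid e_{C\setminus C'})\le\gamma+\lambda\cdot\frac{j\rho}2+j\ln q\cdot j\rho.$$
By (2), each of the other $|C|-j$ errors has entropy at most $\theta_0$. Therefore
$$\Phi(C)\le\big(2-\tfrac j2+j^2\eta\big)U.$$
For $j=5$ this is negative, which is impossible.

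So $|C|=4$. The plane $F$ spanned by $C$ has $\Phi(F)=\Phi(C)\le16\eta U$, and is therefore simple. By Step 1, a nonzero affine function vanishes on at most three points of $F$. If $|F|\ge7$, this gives $\Pr[e_F\ne0]\le7\rho/4$, contradicting (9). Hence $|F|\le6$. As $L\ge7$, (10) now gives $(1-2\eta)/6\le16\eta$, which is false.

We conclude that every circuit has three points.

**Step 3: every flat is simple.** Let $P$ be the layer following a nonempty flat $F$, and let $I$ be an affine basis of $F$. For distinct $a,b\in P$, the set $I\cup\{a,b\}$ is dependent, while $I\cup\{a\}$ and $I\cup\{b\}$ are not. So it contains a circuit $\{a,b,c\}$ with $c\in F$.

Suppose $P$ contains non-collinear points $a,b,b'$. We obtain two lines $\{a,b,c\}$ and $\{a,b',c'\}$ that meet only in $a$. Then $\{b,c,b',c'\}$ is a circuit with four points, contradicting Step 2. Hence $\dim P\le1$.

Since $A$ is dependent, it contains a circuit, and hence a line with three points. This line is simple by Step 3, contradicting Step 1. ∎

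## 6 Failure of the Formula

*Proof of Theorem 1.2.* Put $h=h(\rho)$ and $\varepsilon=h/(L-1)$. By (3), it suffices to construct a bad type with $\theta(\tau)>h+\varepsilon$. All implied constants below are absolute. The hypotheses give $\gamma\le1.2\rho$ and $\lambda\ge\ln L$.

**The type.** Let
$$r=\max\{\lceil2L/\lambda\rceil,\ L-q\},\qquad k=L-r,\qquad\alpha=\delta+\frac{2\rho}{(L-1)\lambda},$$
and
$$\beta=k\rho-(k-1)\alpha=\frac\rho{L-1}\Big(r-\frac{2(k-1)}\lambda\Big).$$
For large $L$, we have $4L/5\le k\le q$ and $0\le\beta\le\rho\le\alpha\le1/2$.

Fix $\Lambda\subseteq\mathbb F_q$ with $|\Lambda|=k$. Sample $(v,z,y_1)$ in one of three modes.

1. With probability $1-\alpha$, set $v=z=0$ and take $y_1\sim\mathrm{Ber}_q(\rho/(1-\alpha))$.
2. With probability $\alpha-\beta$, take $v$ uniform in $\mathbb F_q^\times$, and then $z=y_1$ uniform in $\Lambda v$.
3. With probability $\beta$, take $v$ uniform in $\mathbb F_q^\times$, and then $z=y_1$ uniform in $\mathbb F_q$.

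For $2\le i\le r$, put $y_i=z+n_i$, where the $n_i\sim\mathrm{Ber}_q(\rho)$ are sampled independently. The list consists of the $k$ variables $cv$ with $c\in\Lambda$, together with $y_1,\dots,y_r$.

Each $y_i$ differs from $z$ with probability $\rho$. Each $cv$ differs from $z$ with probability at most $(\alpha-\beta)\frac{k-1}k+\beta=\rho$. In mode 1, $(y_1,\dots,y_r)$ has full support, so $v,y_1,\dots,y_r$ are linearly independent. Thus the type is bad, and these variables form a basis of $X$.

We need two entropy bounds:
$$H(v)>h+\varepsilon,\qquad\qquad H(y\mid v)>h+r\varepsilon\quad\text{for all }y\in X\setminus\langle v\rangle.\tag{11}$$

**The first bound.** We have $H(v)=\gamma+\lambda\alpha-D(\alpha\|\rho)$, and
$$D(\alpha\|\rho)\le\frac{(\alpha-\rho)^2}{\rho(1-\rho)}=O(\rho/L^2).$$
Therefore, for large $L$,
$$H(v)-h-\varepsilon=\frac{2\rho-\gamma}{L-1}-O(\rho/L^2)>0.$$

**The second bound.** First note that
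$$(1-\alpha)\,h\Big(\frac\rho{1-\alpha}\Big)\ge\rho\ln\frac{(q-1)(1-\alpha)}\rho\ge\rho\lambda-\rho\ln2\ge h-2\rho.$$
Conditioning on the mode as well as on $v$ gives
$$H(y_1\mid v)\ge h-2\rho+(\alpha-\beta)\ln k+\beta\ln q.\tag{12}$$

*Case 1: $r=1$.* We are under hypothesis (a), and it suffices to treat $y=y_1$. The definitions give
$$\beta\le\frac\rho{L-1},\qquad\alpha-\beta\ge\rho,\qquad\varepsilon\le\beta\lambda+2\rho.$$
Since $\lambda\le\mu+\ln q$, (12) yields
$$H(y_1\mid v)-h-\varepsilon\ge\rho\Big(\ln(L-1)-\frac\mu{L-1}-4\Big).$$
This is positive for large $L$, because $\mu\le L\ln(L/60)$ and $\ln60>4$.

*Case 2: $r\ge2$.* If $r=\lceil2L/\lambda\rceil$, then $r\lambda/L\le4$. Otherwise $r=L-q$ and hypothesis (b) holds, so $r\lambda/L\le(\frac12+\frac15)\ln q$. In both cases,
$$r\varepsilon\le\rho\,(0.7\ln L+O(1)).$$
It therefore suffices to prove $H(y\mid v)\ge h+\rho\,(0.75\ln L-O(1))$.

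Write $y=c_0v+\sum_ic_iy_i$. If $c_i=0$ for all $i\ge2$, the bound follows from (12). Otherwise, rescale so that $c_i=1$ for some $i\ge2$, and write $y=n_i+y'$.

We choose side information $T$ that includes $v$, with $(T,y')$ independent of $n_i$. We require that, with probability at least $\rho$ over $T$, the variable $y'$ is conditionally uniform on at least $k-1$ values. There are three possibilities.

- If $c_j\ne0$ for another $j\ge2$, reveal all the randomness except $n_i$ and $n_j$, and reveal whether $n_j\ne0$. The good event is $n_j\ne0$.
- If there is no such $j$ but $c_1\ne0$, reveal $v$ and whether the event $\{v=0,\ y_1\ne0\}$ occurs. That event is the good one.
- Otherwise $y'=c_0v+z$. Reveal $v$ and the mode. The good event is $v\ne0$.

Given $T$, we have $y=y'$ with probability $1-\rho\ge3/4$. Applying Fano's inequality on the good event gives
$$H(y\mid v)\ge H(y\mid T)=h+I(y;y'\mid T)\ge h+\rho\big(\tfrac34\ln(k-1)-\ln2\big).$$
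This proves (11).

**All subspaces.** Let $0\ne V\le X$. If $V=\langle v\rangle$, the first bound in (11) applies. Otherwise put $V_0=V\cap\langle v\rangle$ and $m=\dim V-\dim V_0$, so that $1\le m\le r$.

Choose $u_1,\dots,u_m\in V$ whose coefficient vectors on $y_1,\dots,y_r$ are in reduced row echelon form, with pivots $i_1<\dots<i_m$. Condition on all the randomness except $n_{i_2},\dots,n_{i_m}$. Then $v$ and $u_1$ are fixed, and each $u_j$ with $j\ge2$ is a translate of $n_{i_j}$. By the chain rule and (11),
$$\begin{aligned}H(V)&\ge H(V_0)+H(u_1\mid v)+(m-1)h\\&>(h+\varepsilon)\dim V_0+mh+r\varepsilon\\&\ge(h+\varepsilon)\dim V.\end{aligned}$$
Hence $\theta(\tau)>h+\varepsilon$. ∎

## References

[Bli86] V. M. Blinovsky. Bounds for codes in the case of finite-volume list decoding. *Problems of Information Transmission* 22(1), 1986.

[CZ25] Y. Chen and Z. Zhang. Explicit folded Reed–Solomon and multiplicity codes achieve relaxed generalized Singleton bounds. STOC 2025.

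[ELM26] Y. Epelbaum, T. Leonov and J. Mosheiff. Random linear codes do not satisfy the list decoding Elias bound. arXiv:2612.35046.

[GLM+22] V. Guruswami, R. Li, J. Mosheiff, N. Resch, S. Silas and M. Wootters. Bounds for list-decoding and list-recovery of random linear codes. *IEEE Trans. Inf. Theory* 68(2), 2022.

[GMR+22] V. Guruswami, J. Mosheiff, N. Resch, S. Silas and M. Wootters. Threshold rates for properties of random codes. arXiv:2009.04553.

[KM88] J. Körner and K. Marton. New bounds for perfect hashing via information theory. *European J. Combin.* 9, 1988.

[KM26] V. M. Kumar and G. Mon. List decoding, linear hashing, and Furstenberg over $\mathbb F_q$. arXiv:2609.17020.

[LMS25] M. Levi, J. Mosheiff and N. Shagrithaya. Random Reed–Solomon codes and random linear codes are locally equivalent. FOCS 2025.

[LW21] R. Li and M. Wootters. Improved list-decodability of random linear binary codes. *IEEE Trans. Inf. Theory* 67(3), 2021.

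[MRR+20] J. Mosheiff, N. Resch, N. Ron-Zewi, S. Silas and M. Wootters. LDPC codes achieve list decoding capacity. FOCS 2020.

[RY22] N. Resch and C. Yuan. Threshold rates of code ensembles: Linear is best. arXiv:2205.01513 (whose numbering we follow); *IEEE Trans. Inf. Theory* 70(7), 2024.

[RYZ22] N. Resch, C. Yuan and Y. Zhang. Zero-rate thresholds and new capacity bounds for list-decoding and list-recovery. arXiv:2210.07754.

[Sil26] S. Silas. The list size of random linear and LDPC codes at capacity. arXiv:2609.06570.

[YZ26a] C. Yuan and R. Zhu. List size bounds for random linear codes: List decoding and average radius list decoding. arXiv:2609.01070.

[YZ26b] C. Yuan and R. Zhu. Improving the trifference lower bound via non-perfect hashing. arXiv:2611.11262.

## Appendix A: Proof of Claim 4.2

Put $m=q-1\ge2$, so that $Z=Z(t)=1+3mt+m(m-1)t^2$. In characteristic $3$, the triples with sum zero are the translates of $(0,u,-u)$. Their entries are distinct when $u\ne0$. Hence
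$$\Pr[x_1=x_2]=\frac{1+mt}Z=\frac{1+a}q,\qquad\Pr[\sigma=0]=\frac{1+mt^2}Z=\frac{1-b}q,$$
where
$$a=\frac{m(1-t)(1+(m-1)t)}Z,\qquad b=\frac{m(1-t)(2t-1)}Z.$$
If $t\le1/2$, then $\Pr[\sigma=0]\ge1/q$, and the claim follows from (4).

Suppose $t>1/2$. Then $a\ge2b$, since $1+t\ge2(2t-1)$. Also $0<b\le1/12$, since $(1-t)(2t-1)\le1/8$ and $Z\ge3m/2$.

Let $\varphi(s)=\ln q-h\big(1-\frac{1+s}q\big)$. Then $\varphi(0)=\varphi'(0)=0$ and
$$\varphi''(s)=\frac1{(1+s)(m-s)}.$$
For $0\le s\le1/12$ we have $\varphi''(-s)\le4\varphi''(2s)$. Integrating twice gives $\varphi(-b)\le\varphi(2b)\le\varphi(a)$. This says that $H(\sigma)\ge H(x_1-x_2)$. ∎

## Appendix B: Proof of Claim 5.1

By Lemma 2.2, it suffices to find a random $x\in\mathbb F_q^L$ of expected Hamming weight $L\rho$ whose differences have entropy at least $(L-1)\theta_0=L\rho\lambda+(L-1)\gamma$.

**Under hypothesis (a).** Let $x$ be a uniform vector of weight one with probability $L\rho$, and zero otherwise. Since $L\ge3$, the differences determine $x$. Moreover,
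$$H(x)=L\rho\ln\frac{q-1}\rho+(1-L\rho)\ln\frac1{1-L\rho}\ge L\rho\lambda+L\rho(1-L\rho).$$
As $\rho\le\frac1{L(L+1)}$, we have $(1-L\rho)(1-\rho)\ge1-1/L$. Therefore
$$L\rho(1-L\rho)\ge(L-1)\frac\rho{1-\rho}\ge(L-1)\gamma.$$

**Under hypothesis (b).** Let the entries of $x$ be independent $\mathrm{Ber}_q(\rho)$ variables, so that $H(x)=L\rho\lambda+L\gamma$. The differences leave $q$ candidates for $x$, and at most one of them has a strict majority of zeros.

Guessing that candidate fails with probability $p\le2^L\rho^{L/2}\le16\rho^2$, as $L\ge4$. By Fano's inequality and $\rho\le q^{-200}$, the entropy of $x$ given its differences is at most
$$p\ln\frac{eq}p\le48\rho^2\ln\frac1\rho\le\rho\le\gamma.$$
Hence the differences have entropy at least $L\rho\lambda+(L-1)\gamma$. ∎
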